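\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\ii}{\mathrm i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H^{d-2}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[A perimeter law for the numerical decay rate]{A Perimeter Law for the Decay Rate of Split Three-Point Schemes for Boundary Controlled Transport}
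\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 65M12, 93D15; Secondary: 35L50}
\keywords{Boundary feedback control, numerical dissipation, dimensional splitting, decay rate, perimeter}

\begin{document}

\begin{abstract}
For constant coefficient transport equations on the unit cube in dimension $d\ge2$, a scalar boundary feedback that returns the outgoing weighted energy makes a Lyapunov function decay exactly at a prescribed rate $C_L$. The long-time decay rate of the discretized nonlinear closed loop is determined as the mesh size $h$ tends to zero. The setting is that of dimensionally split three-point schemes, fixed Courant numbers below one and Lipschitz control regions. For every nonzero initial datum in $L^2$ the rate is $C_L+\gamma h^{1/2}+o(h^{1/2})$ for monotone or dissipative first-order schemes and $C_L+\gamma h^{3/4}+o(h^{3/4})$ for the Lax--Wendroff scheme. The constant $\gamma$ is an explicit weighted perimeter of the control region. A correction of the feedback gain removes this leading error.
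\end{abstract}

\maketitle

\section{Introduction}

Weighted $L^2$-norms are the standard Lyapunov functions for the boundary stabilization of one-dimensional hyperbolic systems, see the monograph \cite{BC}. Herty and Thein \cite{HT} extended this approach to diagonal systems in several dimensions. One of their feedback laws measures the weighted energy leaving the domain and returns it through a part of the inflow boundary by means of a single scalar control. The Lyapunov function then decays \emph{exactly} at a prescribed rate $C_L$. For this reason the law serves as a test for numerical methods in \cite{case,HHMT}.

For discretized problems, mainly one-sided estimates are available. Decay rates for one-dimensional finite volume schemes are derived in \cite{BH}, and the viscosity of the upwind scheme is taken into account in \cite{BW}. The effect of physical viscosity on a one-dimensional feedback loop is studied in \cite{BCH}. In several dimensions, Yang and Yong \cite{YY} prove mesh-uniform exponential stability of upwind schemes for discrete-velocity models.

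The closest work is that of Herty, Hinzmann, M\"uller and Thein \cite{HHMT}. For split three-point schemes they bound the discrete Lyapunov function by the exact exponential plus a sum of residuals which depend on the numerical solution. In their two-dimensional computations with the scalar feedback, the decay is faster than the exact one. The discrepancy vanishes slowly under refinement, and its order shows no regular dependence on the order of the method.

This raises the question of the present paper: \emph{at which rate does the discretized loop actually decay, and what determines the deviation from $C_L$?} We answer it for the schemes of \cite{HHMT} on the unit cube, with constant velocities, no source term and Lipschitz control regions. The rim of the control region permanently emits a discontinuity, however smooth the initial datum is, and the scheme dissipates energy along it. Theorem \ref{thm:main} states that the rate is therefore raised by $\gamma h^{1/2}$ for monotone or dissipative first-order schemes and by $\gamma h^{3/4}$ for the Lax--Wendroff scheme, up to smaller terms. Here $\gamma\ge0$ is an explicit integral over the rim. To our knowledge, no two-sided expansion of this kind has been obtained before for a discretized multi-dimensional feedback loop.

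Several ingredients of the proof are classical. These are resolvent estimates for numerical boundary conditions \cite{GKS}, energy estimates with extrapolation at outflow (see, e.g., \cite{BeC}), the small gain argument \cite{Z}, and the Fourier analysis of difference schemes for step data \cite{He,BTW}. The appearance of a perimeter is analogous to the short-time expansion of the heat content \cite{MPPP}. The difficulties specific to our problem are that the loop is nonlinear, the time interval is infinite, the scheme need not be monotone, and the discontinuity may start or end in a corner.

\section{Description of the Problem}

Let $d\ge2$, $\Omega=(0,1)^d$ and $C_L>0$. For $i=1,\dots,m$ let $a_i\in\R^d$ have nonzero entries $a_{i,k}$, and let $\cE_i=\exp(\mu_i)$, where $\mu_i\in C^\infty(\R^d)$ satisfies $a_i\cdot\nabla\mu_i=-C_L$. The inflow and outflow boundaries are $\Gamma_i^\mp=\{x\in\partial\Omega:\mp a_i\cdot\mathbf n>0\}$, with $\mathbf n$ the outer normal. The control acts on $\mathcal C_i\subset\overline{\Gamma_i^-}$.

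\begin{problem}[Feedback IBVP]
Given $w_0\in L^2(\Omega;\R^m)$, find $w$ with $w(0,\cdot)=w_0$ and
\[
\partial_tw_i+a_i\cdot\nabla w_i=0\ \text{ in }\Omega,\qquad
w_i=u(t)\,1_{\mathcal C_i}\ \text{ on }\Gamma_i^-,
\]
where $u(t)=\sqrt{I(t)/J}$ with
\[
I(t)=\sum_i\int_{\Gamma_i^+}w_i^2\,|a_i\cdot\mathbf n|\,\cE_i\,dS,\qquad
J=\sum_i\int_{\mathcal C_i}|a_i\cdot\mathbf n|\,\cE_i\,dS .
\]
\end{problem}

The Lyapunov function $L(t)=\sum_i\int_\Omega w_i^2\cE_i\,dx$ satisfies $L'=-C_LL+Ju^2-I$. Hence $L(t)=e^{-C_Lt}L(0)$, see \cite[Corollary 3.5]{HT}.

\subsection{Geometry of the control region}

Write points of $\R^d$ as $x=y+ta_i$ with $y\in H_i=a_i^\perp$, so that $dx=|a_i|\,dy\,dt$. We call the orthogonal projection of $\Omega$ onto $H_i$ its \emph{shadow}. For $y$ in the shadow, $y+ta_i\in\Omega$ holds exactly for $t_i^-(y)<t<t_i^+(y)$. The transit time and the weight at the entry point are
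\[
\tau_i=t_i^+-t_i^-,\qquad \cE_i^-(y)=\cE_i\big(y+t_i^-(y)a_i\big).
\]
They extend continuously to the boundary of the shadow, where $\tau_i=0$.

\begin{assumption}\label{ass:geo}
We have $\mathcal C_i=\{y+t_i^-(y)a_i:y\in E_i\}$, where $E_i$ is an open subset of the shadow with Lipschitz boundary and outer unit normal $N\in H_i$. Not all $E_i$ are empty.
\end{assumption}

For $d=2$ this means that $E_i$ is a finite union of intervals with disjoint closures. The Hausdorff measure $\cH$ is then the counting measure.

\subsection{Numerical analysis of the discretized problem}

We use cubic cells of side $h=1/M$ and times $t_n=n\dt$, where $\lambda=\dt/h$ is fixed. For a component $i$ and a direction $k$, number the cells of each grid line in that direction by $j=1,\dots,M$ downstream. A \emph{sweep} in direction $k$ applies on each line the three-point scheme
\begin{equation}\label{eq:sweep}
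v_j^+=v_j-\frac\nu2(v_{j+1}-v_{j-1})+\frac q2(v_{j+1}-2v_j+v_{j-1})
\end{equation}
with $\nu=\nu_{i,k}=\lambda|a_{i,k}|$ and a fixed viscosity coefficient $q=q_{i,k}$.

\begin{assumption}\label{ass:scheme}
All $\nu_{i,k}$ are less than one, and one of the following conditions holds for all $(i,k)$ simultaneously:
\[
\text{(M)}\ \ \nu\le q\le1,\qquad\text{(D)}\ \ \nu^2<q<1,\qquad\text{(LW)}\ \ q=\nu^2 .
\]
\end{assumption}

Condition (M) describes the monotone schemes, from upwind to Lax--Friedrichs. Condition (D) describes the dissipative first-order schemes, and (LW) is the Lax--Wendroff scheme. We put
\[
r=1,\ \ \kappa_{i,k}=\frac{q-\nu^2}{\lambda}\quad\text{for (M), (D)};\qquad
r=2,\ \ \kappa_{i,k}=\frac{\nu^2(1-\nu^2)}{4\lambda}\quad\text{for (LW)},
\]
and
\[
p_i(\xi)=\sum_{k=1}^d\kappa_{i,k}\,\xi_k^{2r},\qquad \ep=h^{1-\frac1{2r}} .
\]

As in \cite{HHMT}, $w^{n+1}$ is obtained from $w^n$ by the sweeps $k=1,\dots,d$ with ghost values
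\begin{equation}\label{eq:ghost}
v_0=g\,u^n,\qquad v_{M+1}=v_M .
\end{equation}
Here $g$ is the average of $1_{\mathcal C_i}$ over the inflow facet of the line.

A \emph{boundary vector} has one entry for each component, direction and line. For smooth positive weights $\phi=(\phi_i)$, a grid function $v$ and a boundary vector $b$ we set
\[
\|v\|_\phi^2=h^d\sum_i\sum_{\rm cells}\phi_i|v|^2,\qquad
|b|_\phi^2=h^{d-1}\sum_{i,k}\sum_{\rm lines}|a_{i,k}|\,\phi_i|b|^2 .
\]
The weights are evaluated at cell centres, in the cell $j=1$ for inflow vectors and $j=M$ for outflow vectors. The subscript is omitted if $\phi=\cE$. In particular, $\mathcal L^n=\|w^n\|^2$ is the discrete Lyapunov function.

Let $Y^n$ be the vector of the values $v_M$ at the start of each sweep of the step from $t_n$ to $t_{n+1}$. These values determine the numerical outflow. We discretize the feedback explicitly by
\begin{equation}\label{eq:fb}
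u^0=0,\qquad u^{n+1}=|Y^n|/\sqrt{J_h},\qquad J_h=J-B_0\,\ep .
\end{equation}
The fixed number $B_0\in\R$ allows for a correction of the gain. The uncorrected feedback is $B_0=0$.

\begin{definition}[Numerical decay rate]
For a real grid function $w^0$ and the solution of \eqref{eq:sweep}--\eqref{eq:fb} starting from it, let
\[
C_h(w^0)=-\limsup_{n\to\infty}\frac{\log\mathcal L^n}{t_n}\in(-\infty,\infty].
\]
\end{definition}

\begin{theorem}[Perimeter law]\label{thm:main}
Let Assumptions \ref{ass:geo} and \ref{ass:scheme} hold, and put
\begin{align*}
A&=\sum_i|a_i|\int_{E_i}\cE_i^-\,\tau_i\,dy,\\
B&=\frac1\pi\,\Gamma\Big(1-\frac1{2r}\Big)\sum_i|a_i|\int_{\partial E_i}\cE_i^-\,\big(\tau_i\,p_i(N)\big)^{\frac1{2r}}\,d\cH .
\end{align*}
\begin{itemize}
\item[(a)] If $w^0$ consists of the cell averages of a fixed $w_0\in L^2(\Omega;\R^m)\setminus\{0\}$, then
\begin{equation}\label{eq:main}
C_h(w^0)=C_L+\frac{B-B_0}{A}\,h^{1-\frac1{2r}}+o\big(h^{1-\frac1{2r}}\big)\qquad(h\to0).
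\end{equation}
\item[(b)] For every $\bar C>C_L$, the expansion \eqref{eq:main} holds uniformly over all grid functions $w^0$ with $C_h(w^0)\le\bar C$.
\end{itemize}
\end{theorem}

We comment on the result before proving it.

\textbf{Sign of the deviation.} Let $B_0=0$ and $\gamma=B/A$. The shadow is connected and $\tau_i>0$ on it. Hence $\gamma>0$ if and only if some $E_i$ is neither empty nor the whole shadow. In this case (b) shows that on fine grids \emph{every} numerical solution has a decay rate larger than $C_L$. Thus the residual in \cite{HHMT} changes the exponential rate itself.

\textbf{Comparison with one dimension.} For $d=1$ there is no rim, and the deviation can have the opposite sign. The upwind scheme with the control $u^n=e^{-C_L/(2a)}|w_M^n|$ of \cite[Section 4.1]{HHMT} has the solution $w_j^n=\rho^ne^{j\theta}$, where $\theta=C_Lh/(2a)$. By convexity, $\rho=1-\nu+\nu e^{-\theta}>e^{-C_L\dt/2}$.

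\textbf{Accuracy of the scheme and accuracy of the rate.} If $\gamma>0$ and $B_0=0$, the Lax--Wendroff scheme reproduces $C_L$ with the exact order $3/4$, even for smooth initial data. This differs from the exponent $2/3$ that governs its dispersive spreading of a jump \cite{He,BTW}. Only the dissipation enters the leading term.

\textbf{Correction of the gain.} The choice $B_0=B$ gives $C_h=C_L+o(\ep)$. The constant $B$ can be computed before the simulation.

\section{Proof of Theorem \ref{thm:main}}

In Section \ref{sec:energy} we derive an energy balance for the linear open loop. In Section \ref{sec:transfer} we enclose the nonlinear decay rate by two conditions on its transfer function. The dissipation is computed in Section \ref{sec:layer}, and Section \ref{sec:end} concludes the proof.

We fix $\bar C>C_L$ and take $h$ small. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ do not depend on $h$, on the spectral parameter or on the grid functions. The components interact only through $u$. We therefore drop the index $i$, assume $a_k>0$ after a reflection of the component at hand, and understand all quadratic quantities as summed over the components.

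\subsection{Energy balance}\label{sec:energy}

With $\alpha=(q+\nu)/2$, $\beta=(q-\nu)/2$ and $\Delta_j=v_{j+1}-v_j$, the sweep reads
\[
v_j^+=\alpha v_{j-1}+(1-q)v_j+\beta v_{j+1}=v_j-\alpha\Delta_{j-1}+\beta\Delta_j .
\]
A \emph{step} is a family $v=(v^0,\dots,v^d)$ of complex grid functions, together with arbitrary ghost values, such that $v^k$ arises from $v^{k-1}$ by the sweep in direction $k$. On a line in direction $k$, the values $v_j$ are those of $v^{k-1}$. A step has the boundary vectors $b=(v_0)$, $Y=(v_M)$ and $b'=(\Delta_M)$.

On each line we define
\[
D_\phi=\beta\phi_1|\Delta_0|^2+\sum_{j=1}^M\phi_j\Big[(1-q)\big(\alpha|\Delta_{j-1}|^2+\beta|\Delta_j|^2\big)+\alpha\beta|\Delta_{j-1}+\Delta_j|^2\Big]
\]
if $\beta\ge0$, and
\[
D_\phi=\nu|\beta|\phi_1|\Delta_0|^2+\sum_{j=1}^M\phi_j\Big[(q-\nu^2)|\Delta_{j-1}|^2+\alpha|\beta||\Delta_j-\Delta_{j-1}|^2\Big]
\]
if $\beta<0$. Here $\phi_j$ is the weight in cell $j$. The form $D_\phi$ controls $\phi_1|\Delta_0|^2$ with a constant independent of $\phi$. It also controls the $\Delta_j$ with $j<M$, or their consecutive sums, or their consecutive differences. Therefore
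\begin{equation}\label{eq:Dj}
|\Delta_j|^2\lesssim(j+1)D_\phi,\qquad0\le j<M .
\end{equation}
We set
\[
\cD_\phi=\frac{h^{d-1}}\lambda\sum_{k,\,\rm lines}D_\phi,\qquad
\cX_\phi=\frac{h^{d-1}}\lambda\sum_{k,\,\rm lines}2\beta\phi_1\Re(\bar v_0\Delta_0),
\]
and $\cN^2=\|v^0\|^2+|b|^2+|Y|^2+|b'|^2+\cD$. Note that $\cD^{1/2}$ is a seminorm on steps and that $\|v^k\|\lesssim\cN$. By Young's inequality,
\begin{equation}\label{eq:X0}
|\cX_\phi|\le\tfrac12\cD_\phi+K_0|b|_\phi^2\qquad\text{with $K_0$ independent of $\phi$.}
\end{equation}

\begin{lemma}\label{lem:energy}
For a fixed smooth positive weight $\phi$, every step satisfies
\begin{equation}\label{eq:energy}
\begin{aligned}
\frac{\|v^d\|_\phi^2-\|v^0\|_\phi^2}{\dt}={}&h^d\sum_{\rm cells}(a\cdot\nabla\phi)|v^0|^2+|b|_\phi^2-|Y|_\phi^2-\cX_\phi-\cD_\phi\\
&+O\Big(\big(h\cN+(h\cD)^{1/2}+|b'|\big)\cN\Big).
\end{aligned}
\end{equation}
Under \textup{(D)} or \textup{(LW)} we have in addition
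\begin{equation}\label{eq:grad}
h^d\sum_{k,\,\rm lines}\ \sum_{j=0}^{M-1}|\Delta_j|^2\lesssim(h\cD)^{1/r}\cN^{2-2/r}+h|b'|\cN .
\end{equation}
\end{lemma}

\begin{proof}
Under (D), \eqref{eq:grad} is immediate from the definition of $D_\phi$. Under (LW) it follows by the Cauchy--Schwarz inequality from
\[
\sum_{j=0}^{M-1}|\Delta_j|^2=\bar v_M\Delta_M-\bar v_0\Delta_0-\sum_{j=1}^M\bar v_j(\Delta_j-\Delta_{j-1}).
\]

Expanding the square gives $|v_j^+|^2=\alpha|v_{j-1}|^2+(1-q)|v_j|^2+\beta|v_{j+1}|^2-Q_j$, where
\begin{align*}
Q_j&=(1-q)\big(\alpha|\Delta_{j-1}|^2+\beta|\Delta_j|^2\big)+\alpha\beta|\Delta_{j-1}+\Delta_j|^2\\
&=(q-\nu^2)|\Delta_{j-1}|^2-\alpha\beta|\Delta_j-\Delta_{j-1}|^2+\beta(1+\nu)\big(|\Delta_j|^2-|\Delta_{j-1}|^2\big).
\end{align*}
After an index shift we obtain
\begin{equation}\label{eq:line}
\begin{aligned}
\sum_{j=1}^M\phi_j\big(|v_j^+|^2-|v_j|^2\big)={}&\sum_{j=1}^M\big(\nu h(\partial_k\phi)_j+O(h^2)\big)|v_j|^2-\sum_{j=1}^M\phi_jQ_j\\
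&+\alpha\phi_1|v_0|^2-\beta\phi_0|v_1|^2-\alpha\phi_{M+1}|v_M|^2+\beta\phi_M|v_{M+1}|^2 .
\end{aligned}
\end{equation}
The last line equals
\[
\phi_1\big(\nu|v_0|^2-2\beta\Re(\bar v_0\Delta_0)-\beta|\Delta_0|^2\big)-\nu\phi_M|v_M|^2
\]
up to $O\big(h(|v_0|^2+|\Delta_0|^2+|v_M|^2)+|\Delta_M||v_M|+|\Delta_M|^2\big)$.

If $\beta\ge0$, then $\beta\phi_1|\Delta_0|^2+\sum\phi_jQ_j=D_\phi$. If $\beta<0$, we use the second form of $Q_j$ and sum its last term by parts. This gives the same equality up to $O(|\Delta_M|^2+h\sum_{j<M}|\Delta_j|^2)$. This case does not occur under (M), so \eqref{eq:grad} applies to the error.

Multiplying by $h^{d-1}/\lambda$ and summing over lines and directions yields \eqref{eq:energy}, except that $a_k\partial_k\phi$ multiplies $|v^{k-1}|^2$ instead of $|v^0|^2$. Now \eqref{eq:line} needs no sign of the weight. With the weight $\partial_k\phi$ it shows that $h^d\sum\partial_k\phi\,(|v^l|^2-|v^{l-1}|^2)=O(h\cN^2)$ for each $l$. This completes the proof.
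\end{proof}

We write the scheme \eqref{eq:sweep}, \eqref{eq:ghost} in matrix form as
\[
w^{n+1}=Sw^n+S_0u^n,\qquad Y^n=Tw^n+T_0u^n .
\]

\begin{lemma}\label{lem:res}
Let $|z|\ge e^{-\bar C\dt/2}$, and let $v$ be a step with $zv^0=v^d+\dt\,F$. Then
\[
\cN^2+\frac{(|z|^2-1)_+}{\dt}\|v^0\|^2\lesssim|b|^2+|b'|^2+\|F\|^2 .
\]
In particular, the spectral radius $\rho_S$ of $S$ is less than $e^{-\bar C\dt/2}$.
\end{lemma}

\begin{proof}
Take $\phi=\exp(-(\bar C+1)\,a\cdot x/|a|^2)$. Then \eqref{eq:energy} and \eqref{eq:X0} give
\[
\Big(\frac{|z|^2-1}\dt+\bar C+1\Big)\|v^0\|_\phi^2+|Y|_\phi^2+\tfrac12\cD_\phi\lesssim|b|^2+\|F\|^2+(|b'|+\|F\|)\cN+h^{1/2}\cN^2 .
\]
Since $(|z|^2-1)/\dt\ge-\bar C$, the terms containing $\cN$ can be absorbed. For $b=b'=0$ and $F=0$ we find that $z$ is not an eigenvalue of $S$.
\end{proof}

For such $z$ let $W=W(z)$ be the unique step with $W^d=zW^0$, $b=g$ and $b'=0$. It satisfies $\cN\lesssim1$. Its outflow vector is the transfer function
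\[
G(z)=T(z-S)^{-1}S_0+T_0=\sum_{l\ge0}G_lz^{-l}.
\]
For $W$ the bound \eqref{eq:X0} can be much improved.

\begin{lemma}\label{lem:bal}
Let $|z|=e^{-C\dt/2}$ with $C\le\bar C$ in a bounded set, and let $\cD=\cD(W)$. Then
\[
|G(z)|^2-J=(C-C_L)\|W^0\|^2-\cD+O\big(h+|z-1|^2+(h^{1/2}+|z-1|)\cD^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Call a line \emph{exceptional} if its inflow facet lies within distance $2dh$ of the rim $\{y+t^-(y)a:y\in\partial E\}$ or of the boundary of its face of the cube. By Assumption \ref{ass:geo} there are $O(h^{2-d})$ such lines. On any other line, $g$ is $0$ or $1$ and has the same value on the neighbouring lines. Hence $|g|^2=J+O(h)$. By \eqref{eq:energy} with $\phi=\cE$, it remains to bound $\cX$ by the stated error.

Fix a direction $k$ with $\beta\neq0$, and put $\theta=\beta/\alpha\in(-1,1)$. Since $\Delta_M=0$, a telescoping sum gives
\[
\alpha\Delta_0=-\sum_{j=1}^M\theta^{j-1}(W^k-W^{k-1})_j .
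\]
Summing over the lines in direction $k$, define
\[
\ell(v)=h^{d-1}\sum_{\rm lines}\phi_1g\sum_j\theta^{j-1}v_j,\qquad
[v]^2=h^{d-1}\sum_{\rm lines}\sum_j|\theta|^{j-1}|v_j|^2 .
\]
We have to estimate $\Re\ell(W^k-W^{k-1})$. Continue $W$ by $W^{l+d}=zW^l$. Then
\begin{equation}\label{eq:cyc}
W^k-W^{k-1}=(z-1)W^{k-1}-\sum_{l=k+1}^{k+d-1}(W^l-W^{l-1}),
\end{equation}
and all sweeps in this sum act in directions other than $k$.

Let $\tilde g$ be equal to $g$ along each line in direction $k$. By \eqref{eq:Dj}, both $[W^{k-1}-\tilde g]$ and $[W^k-\tilde g]$ are $O(\cD^{1/2})$. A sweep in another direction has the form $W^l=S_lW^{l-1}+f_l$. The matrix $S_l$ does not act on the index $j$ and is bounded with respect to $[\,\cdot\,]$. Both $f_l$ and $S_l\tilde g-\tilde g$ are bounded and vanish off the exceptional lines. By induction,
\[
[W^l-\tilde g]\lesssim\cD^{1/2}+h^{1/2},\qquad k\le l<k+d .
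\]

The function $\psi=(S_l-1)^\top(\phi_1g)$ is $O(1)$ on the exceptional lines and $O(h)$ elsewhere. Thus $h^{d-1}\sum_{\rm lines}(|\psi|+|\psi|^2)\lesssim h$. Writing $W^{l-1}=\tilde g+(W^{l-1}-\tilde g)$, we get for the terms of the sum in \eqref{eq:cyc}
\[
|\ell(W^l-W^{l-1})|\lesssim h+h^{1/2}\cD^{1/2}.
\]
Finally, $\ell(W^{k-1})=\ell(\tilde g)+O(\cD^{1/2})$, where $\ell(\tilde g)$ is real and bounded. Since $2\Re(z-1)=|z|^2-1-|z-1|^2$, the first term in \eqref{eq:cyc} contributes $O(h+|z-1|^2+|z-1|\cD^{1/2})$.
\end{proof}

\subsection{From the nonlinear loop to the transfer function}\label{sec:transfer}

The next lemma uses the sign of the control as a substitute for monotonicity of the scheme.

\begin{lemma}\label{lem:loop}
Let $C_h(w^0)\le\bar C$ and $\rho=e^{-C_h(w^0)\dt/2}$. Then there is $z$ with $|z|=\rho$ such that
\[
|G(\rho)|^2\le\rho^2J_h\le|G(z)|^2 .
\]
Under \textup{(M)} one can take $z=\rho$.
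\end{lemma}

\begin{proof}
In this proof the constants may depend on $h$ and $w^0$. We have $\limsup\|w^n\|^{1/n}=\rho>\rho_S$. Hence $S_0\ne0$, and $w^{n+1}=Sw^n+S_0u^n$ implies
\begin{equation}\label{eq:rootu}
\limsup_{n\to\infty}\,(u^n)^{1/n}=\rho .
\end{equation}
Moreover,
\begin{equation}\label{eq:conv}
\sqrt{J_h}\,u^{n+1}=|Y^n|,\qquad Y^n=\sum_{l=0}^nG_lu^{n-l}+TS^nw^0 .
\end{equation}

Suppose that $\max_{|z|=\rho}|G(z)|<\rho\sqrt{J_h}$. Then the same holds for some $\rho_1\in(\rho_S,\rho)$ in place of $\rho$. By Parseval's identity and \eqref{eq:conv}, the numbers $Z_L=(\sum_{n\le L}\rho_1^{-2n}(u^n)^2)^{1/2}$ satisfy $Z_{L+1}\le cZ_L+K$ with $c<1$. They are therefore bounded, which contradicts \eqref{eq:rootu}.

Suppose next that $|G(\rho)|>\rho\sqrt{J_h}$. Put $\tilde u^n=\rho^{-n}u^n\ge0$, and bound $|Y^n|$ from below by its component along the real vector $G(\rho)$. This gives
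\[
\tilde u^{n+1}\ge\sum_{l=0}^nc_l\tilde u^{n-l}-K\theta^n,\qquad |c_l|\le K\theta^l,\qquad\sum_lc_l>1,
\]
for some $\theta<1$. Choose $\delta>0$ so small that $\theta e^\delta<1$ and
\[
c:=\sum_lc_l-\sum_l|c_l|\big(e^{\delta(l+1)}-1\big)>1 .
\]
The sums $Z_L=\sum_ne^{-\delta|n-L|}\tilde u^n$ are finite by \eqref{eq:rootu}. Multiply the inequality by $e^{-\delta|n+1-L|}$ and sum over $n$. Since $\tilde u^n\ge0$, we obtain $Z_L\ge cZ_L-K'e^{-\delta L}$. Hence $\tilde u^L\le Z_L\le K'e^{-\delta L}/(c-1)$, which again contradicts \eqref{eq:rootu}.

Under (M) all entries of all $G_l$ are nonnegative, so $|G(z)|\le|G(|z|)|$.
\end{proof}

\subsection{Dissipation along the discontinuity}\label{sec:layer}

For $C\in\R$ put
\begin{align*}
A(C)&=|a|\int_E\cE^-\int_0^\tau e^{(C-C_L)t}\,dt\,dy,\\
B(C)&=\frac{|a|}{2\pi}\int_{\partial E}\cE^-\int_0^\tau e^{(C-C_L)t}\int_\R p(N)\varrho^{2r-2}e^{-tp(N)\varrho^{2r}}\,d\varrho\,dt\,d\cH,
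\end{align*}
summed over the components. An integration by parts gives
\[
\frac1{2\pi}\int_\R\frac{1-e^{-\tau p\varrho^{2r}}}{\varrho^2}\,d\varrho=\frac1\pi\Gamma\Big(1-\frac1{2r}\Big)(\tau p)^{\frac1{2r}} .
\]
Hence $A(C_L)=A$ and $B(C_L)=B$. Moreover $A(C)>0$ and $B(C)<\infty$ for all $C$.

\begin{proposition}\label{prop:layer}
Along a sequence $h\to0$ let $z=e^{s\dt}$, where $s=s_h\in\mathbb C$ satisfies $\Re s\ge-\bar C/2$, $\Re s\to-C/2$ and $(\ep|s|)^{2r}\lesssim\ep$. Then
\[
\|W^0\|^2\to A(C),\qquad\liminf\cD(W)/\ep\ge B(C).
\]
If $s$ is bounded, then $\cD(W)/\ep\to B(C)$.
\end{proposition}

\begin{proof}
We compare $W$ with an exact solution of the scheme on the whole space that nearly satisfies the boundary conditions. The proof has four parts.

\textbf{Part I. Plane waves.} The amplification factor of the scheme is
\[
\hat S(\theta)=\prod_k\big(1-\ii\nu_k\sin\theta_k-q_k(1-\cos\theta_k)\big).
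\]
The $k$th factor has squared modulus $1-2(q_k-\nu_k^2)(1-\cos\theta_k)-(\nu_k^2-q_k^2)(1-\cos\theta_k)^2$. Near $\theta=0$ we can write $\log\hat S=-\ii\lambda a\cdot\theta-\lambda\Lambda(\theta)$, where $\Lambda$ is holomorphic and $\Lambda=O(|\theta|^{r+1})$. For real $\theta$ we have $2\Re\Lambda=p+O(|\theta|^{2r+2})$.

Let $a^*=a/|a|^2$. The implicit function theorem provides a holomorphic $\Pi$ near $0$ with $\Pi(\theta)=\Lambda(\theta+\ii\Pi(\theta)a^*)$ and $\Pi=\Lambda+O(|\theta|^{2r+1})$. For $\eta$ in a compact subset of $H$ define
\[
P(\eta)=h^{-1}\Pi\big(\tfrac h\ep(\eta+\ii\ep sa^*)\big),\qquad\zeta=\ep(s+P),\qquad\Xi=\ii\eta-\zeta a^* .
\]
By construction, the $d$ sweeps on the whole space multiply the function
\[
e^{\Xi\cdot x/\ep}=e^{\ii\eta\cdot y/\ep-t(s+P)},\qquad x=y+ta,
\]
by $z$.

We have $h/\ep=h^{1/(2r)}$ and $\ep s\to0$, and replacing $s$ by $\ii\Im s$ changes $P$ by $O(h^{1/2})$. Therefore
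\begin{equation}\label{eq:P}
\ep P=O(h^{1/2}),\qquad2\Re P\to p,\qquad\zeta=O(\ep^{1/(2r)}).
\end{equation}
If $s$ is bounded, then $\zeta=o(\ep^{1/(2r)})$. By Cauchy's estimates these statements hold locally uniformly with all derivatives in $\eta$.

For $c$ in a bounded subset of $C_c^\infty(H)$ let
\[
k_c(X,t)=(2\pi)^{1-d}\int_He^{\ii\eta\cdot X-tP(\eta)}c(\eta)\,d\eta,\qquad\check c=k_c(\cdot,0).
\]
For any fixed $K$ and $L$ we claim that
\begin{equation}\label{eq:ker}
|k_c(X,t)-\check c(X)|\lesssim h^{1/2}(1+|X|)^{-L}\qquad\text{if }|t|\le K\min(1,\ep|X|).
\end{equation}
Indeed, $\ep\partial_tk_c$ has the phase $\eta\cdot X-t\Im P$ and the amplitude $-\ep Pe^{-t\Re P}c$. With all derivatives, the amplitude is $O(h^{1/2})$ and $t\Im P$ is $O(h^{1/2}|X|)$. Thus the phase has gradient at least $|X|/2$, and repeated integration by parts gives $|\ep\partial_tk_c|\lesssim h^{1/2}(1+|X|)^{-L-1}$. Integrating in $t$ proves \eqref{eq:ker}.

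\textbf{Part II. Superpositions.} The function $t^-(y)=\max_k(-y_k/a_k)$ is Lipschitz on $H$ and linear off finitely many hyperplanes of $H$. Let $\Sigma$ be the union of $\partial E$ and the parts of these hyperplanes in the closed shadow. Put $\mathfrak m_0=dy$ and $\mathfrak m_1=\cH|_\Sigma$. Balls of radius $\delta$ have $\mathfrak m_j$-measure $O(\delta^{d-1-j})$.

For $\sigma=\psi\,\mathfrak m_j$, with $\psi$ bounded and supported in $\bar E$, define
\begin{align*}
\cF\sigma(\eta)&=\int e^{-\ii\eta\cdot y/\ep+t^-(y)(s+P(\eta))}\,d\sigma(y),\\
\cK[c]\sigma(x)&=(2\pi\ep)^{1-d}\int e^{\Xi\cdot x/\ep}\,c\,\cF\sigma\,d\eta .
\end{align*}
Equivalently,
\begin{equation}\label{eq:rep}
\cK[c]\sigma(y+ta)=\ep^{1-d}\int e^{-s(t-t^-(y'))}\,k_c\Big(\frac{y-y'}\ep,\,t-t^-(y')\Big)\,d\sigma(y').
\end{equation}
We need three properties, for $t$ in a bounded set.

\emph{Locality.} By \eqref{eq:ker} and \eqref{eq:rep}, the $L^2(dy)$-norm of $\cK[c]\sigma$ outside any fixed neighbourhood of $\operatorname{supp}\sigma$ is $O(h^L)$ for every $L$.

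\emph{Boundedness.} Put $c_y=|c|^2e^{-2(t-t^-(y))\Re(s+P)}$ and $t'=t^-(y)-t^-(y')$. By Plancherel's theorem,
\begin{equation}\label{eq:gram}
\begin{aligned}
\int_H|\cK[c]\sigma(y+ta)|^2dy&=(2\pi\ep)^{1-d}\int e^{-2t\Re(s+P)}|c\,\cF\sigma|^2d\eta\\
&=\ep^{1-d}\iint e^{-st'}k_{c_y}\Big(\frac{y-y'}\ep,t'\Big)\,d\sigma(y')\,d\bar\sigma(y).
\end{aligned}
\end{equation}
Since $|t'|\lesssim|y-y'|$, \eqref{eq:ker} applies, and Schur's test gives
\begin{equation}\label{eq:bound}
\ep^j\int|\cK[c]\sigma|^2dy\lesssim\int|\psi|^2\,d\mathfrak m_j .
\end{equation}

The same bound holds uniformly on the parts of the hyperplanes $\{x_k=\text{const}\}$ in a fixed ball. Such a hyperplane is the graph of an affine function $t(y)$. Take a cutoff $\tilde c$ that equals one on the supports of all $c$, and let $U$ be the operator from $L^2(d\eta)$ to $L^2(dy)$ with kernel
\[
(2\pi\ep)^{(1-d)/2}e^{\ii\eta\cdot y/\ep-t(y)(s+P)}\tilde c(\eta).
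\]
The kernel of $UU^*$ has the form appearing in \eqref{eq:gram}, with $t'=t(y)-t(y')$. Thus $\|U\|\lesssim1$ by \eqref{eq:ker} and Schur's test. Now apply $U$ to $(2\pi\ep)^{(1-d)/2}c\,\cF\sigma$, whose norm is given by \eqref{eq:gram} with $t=0$.

\emph{Limits.} Let $c_h\to c$ in $C_c^\infty$, and fix $t$. If $j=1$, assume that $\sigma$ is carried by $\partial E$. Then the measures $\ep^j|\cK[c_h]\sigma(y+ta)|^2dy$ converge, against bounded continuous functions, to
\begin{equation}\label{eq:lim}
|\psi|^2e^{C(t-t^-)}\,\mathfrak m_j\cdot
\begin{cases}
|c(0)|^2,&j=0,\\[2pt]
\frac1{2\pi}\int_\R|c(\varrho N)|^2e^{-(t-t^-)p(N)\varrho^{2r}}d\varrho,&j=1 .
\end{cases}
\end{equation}
To see this, substitute $y'=y-\ep X$ in \eqref{eq:gram}. For almost every $y$ the measure $\ep^{j+1-d}\sigma$, written in the variable $X$, converges to $\psi(y)$ times the Lebesgue measure on $H$ (if $j=0$) or on the tangent plane $N(y)^\perp\subset H$ (if $j=1$). This follows from the theorems of Lebesgue and Rademacher. The integral of $\check c$ over these spaces is $c(0)$ and $\frac1{2\pi}\int c(\varrho N)\,d\varrho$, respectively. Also, $e^{-st'}$ is bounded and tends to one locally uniformly in $X$, because $\ep s\to0$. By \eqref{eq:P}, \eqref{eq:ker} and dominated convergence, the total masses converge to that of \eqref{eq:lim}.

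Now let $O$ be open with $|\sigma|(\partial O)=0$. Split $\sigma$ into the part within distance $\delta$ of $\partial O$ and the remaining parts inside and outside $O$. The first part contributes little by \eqref{eq:bound}. To the other two we apply locality and the convergence of the total masses. Letting $\delta\to0$ shows that the masses of $O$ converge, which proves \eqref{eq:lim}.

\textbf{Part III. The comparison solution.} Fix $R\ge1$ and let $\chi(\eta)=\chi_0(\eta/R)$, where $\chi_0\in C_c^\infty(H;[0,1])$ equals one on the unit ball. Put
\[
V=\cK[\chi]1_E .
\]
Applying the whole-space sweeps to $V$ and restricting to the grid, we obtain a step with $V^d=zV^0$. Constants may now depend on $R$ unless we say otherwise.

The derivative $\ep\partial_k$ multiplies the amplitude by $\Xi_k$. Let $\varpi=\nabla t^--a^*$, which is piecewise constant. For $f\in BV(H)$ with compact support, integration by parts gives
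\[
\Xi_k\,\cF f=\ep\,\cF(D_kf)+\zeta\,\cF(\varpi_kf),
\]
where $D_kf$ is the $k$th Cartesian component of the gradient of $f$ in $H$. Hence
\begin{align}
\ep\partial_kV&=\ep\cK[\chi]D_k1_E+\cK[\chi\zeta](\varpi_k1_E),\label{eq:d1}\\
\ep^2\partial_l\partial_kV&=\ep\cK[\chi\Xi_l]D_k1_E+\ep\cK[\chi\zeta]D_l(\varpi_k1_E)+\cK[\chi\zeta^2](\varpi_l\varpi_k1_E).\label{eq:d2}
\end{align}
Here $D_k1_E=-N_k\cH|_{\partial E}$, and $D_l(\varpi_k1_E)$ has a bounded density with respect to $\mathfrak m_1$. Further derivatives only add bounded factors to the amplitudes. By \eqref{eq:P} and \eqref{eq:bound}, on bounded parts of the hyperplanes $\{x_k=\text{const}\}$ we have
\begin{equation}\label{eq:tr}
\int|(\ep\nabla)^lV|^2\,dS\lesssim\ep^{\min(1,\,l/r)},\qquad l\ge0 .
\end{equation}
Since $h\le\ep$, the Sobolev inequality on balls of radius $O(h)$ shows that \eqref{eq:tr} remains true if the integrand is replaced by its supremum over such a ball. Integrating in $x_k$ gives the same bounds on $\Omega$.

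Each stage $V^k$ is a fixed linear combination of translates of $V$ by $O(h)$, with coefficients summing to one. We can therefore use Taylor's formula together with \eqref{eq:tr}. For the step $V$, consider the boundary vectors $(\Delta_0)$ and $b'$, and the difference between $b$ and the facet averages of $V|_{\Gamma^-}$. All three have squared norm
\begin{equation}\label{eq:small}
O\big((h/\ep)^2\ep^{1/r}\big)=O\big((h\ep)^{1/r}\big)=o(\ep).
\end{equation}
For $r=1$, the square brackets in $D_\phi$ take the value $q-\nu^2=\lambda\kappa_k$ at $\Delta_{j-1}=\Delta_j=1$. For $r=2$ we have $\alpha|\beta|=\lambda\kappa_k$. Replacing differences by derivatives and sums by integrals changes $\cD(V)$ by $O(h/\ep)\cdot\ep$. Thus
\begin{equation}\label{eq:DV}
\|V^0\|^2=\int_\Omega\cE|V|^2dx+o(1),\qquad
\cD(V)=\sum_k\kappa_k\int_\Omega\cE\,|(\ep\partial_k)^rV|^2dx+o(\ep).
\end{equation}

We evaluate these integrals on the sections $\Omega_t=\{y:y+ta\in\Omega\}$. For all but countably many $t$, the boundary $\partial\Omega_t\subset\{t^-=t\}\cup\{t^+=t\}$ is a null set for $\mathfrak m_0$ and $\mathfrak m_1$. Moreover $\cE(y+ta)=\cE^-e^{-C_L(t-t^-)}$. By \eqref{eq:lim}, \eqref{eq:bound} and dominated convergence in $t$, we get $\|V^0\|^2\to A(C)$.

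For $\cD(V)$ we use \eqref{eq:d1} if $r=1$, and \eqref{eq:d2} with $l=k$ if $r=2$. If only the first term on the right is kept, the same argument gives the limit $B_R$ for $\cD(V)/\ep$. Here $B_R$ is $B(C)$ with the additional factor $\chi(\varrho N)^2$ in the innermost integral.

The middle term of \eqref{eq:d2} has squared norm $o(\ep)$. If $s$ is bounded, so has the last term of \eqref{eq:d1} or \eqref{eq:d2}, respectively, and $\cD(V)/\ep\to B_R$. For general $s$ we bound $\cD(V)$ from below by integrating only over $\operatorname{dist}(y,\partial E)<\delta$. This leaves the limit of the first term unchanged. By locality, \eqref{eq:P} and \eqref{eq:bound}, the last term has squared norm $O(\delta)\ep+o(\ep)$ on this set. Letting $\delta\to0$ gives $\liminf\cD(V)/\ep\ge B_R$.

\textbf{Part IV. The inflow values.} Let $f=e^{st^-}1_E$. By \eqref{eq:rep} and \eqref{eq:ker}, on the shadow we have
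\[
V(y+t^-(y)a)=e^{-st^-(y)}\,\big(\chi(-\ii\ep\nabla)f\big)(y)+O(h^{1/2}).
\]
Let $\delta_e^rf$ be the $r$th difference of $f$ with increment $e\in H$, $|e|\le\ep$. It is bounded, and it is $O((|s||e|)^r)$ at distance more than $r|e|$ from $\Sigma$. Hence $\int|\delta_e^rf|^2\lesssim|e|+(|s||e|)^{2r}$.

For $|\xi|\ge R/\ep$, the average of $|\exp(\ii\xi\cdot e)-1|^{2r}$ over $|e|\le\ep/R$ is bounded from below by a positive constant. Plancherel's theorem therefore gives
\[
\int|f-\chi(-\ii\ep\nabla)f|^2dy\lesssim\frac\ep R+\Big(\frac{\ep|s|}R\Big)^{2r}\lesssim\frac\ep R
\]
with constants independent of $R$. Taking facet averages does not increase the $L^2$-norm. Together with \eqref{eq:small}, this shows that the step $W-V$ satisfies $|b|^2+|b'|^2\le K\ep/R+o(\ep)$. By Lemma \ref{lem:res},
\[
\|W^0-V^0\|^2+\cD(W-V)\le K'\ep/R+o(\ep),
\]
where $K$ and $K'$ do not depend on $R$. Since $\cD^{1/2}$ is a seminorm and $B_R\to B(C)$, the proposition follows by letting first $h\to0$ and then $R\to\infty$.
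\end{proof}

\subsection{Conclusion of the proof}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take any sequence $h\to0$ and grid functions with $C:=C_h(w^0)\le\bar C$. It suffices to prove \eqref{eq:main} along a subsequence. Let $\rho$ and $z$ be given by Lemma \ref{lem:loop}, and write $W_\rho$, $W_z$, $\cD_\rho$, $\cD_z$ for the corresponding steps and dissipations.

We first show that
\begin{equation}\label{eq:low}
\|W_z^0\|\gtrsim1 .
\end{equation}
The closures of $\Gamma^-$ and $\Gamma^+$ meet in a set of surface measure zero. So there is a smooth positive weight $\phi$ with $\phi\ge\cE$ near $\overline{\Gamma^+}$ and $(1+K_0)\int_{\Gamma^-}|a\cdot\mathbf n|\phi\,dS\le J/4$. From \eqref{eq:energy}, \eqref{eq:X0} and $(1-|z|^2)/\dt\le\bar C$ we obtain
\[
J/2\le\rho^2J_h\le|G(z)|_\phi^2\le K\|W_z^0\|^2+J/4+o(1).
\]
This proves \eqref{eq:low}. Lemma \ref{lem:res} now gives $\rho^2-1\lesssim h$. Hence $C$ is bounded, and we may assume that $C\to C_\infty$.

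Next we claim that
\begin{equation}\label{eq:z}
|z-1|^2\lesssim h^2+(h\cD_z)^{1/r}.
\end{equation}
Under (M) this holds because $z=\rho=1+O(h)$. Otherwise it follows from $(z-1)W_z^0=\sum_k(W_z^k-W_z^{k-1})$, \eqref{eq:grad} and \eqref{eq:low}.

At both $\rho$ and $z$, the error in Lemma \ref{lem:bal} is thus $O(h+(h\cD)^{1/2}+h^{1/4}\cD^{3/4})$. For every $\delta\in(0,1)$ this is at most $\delta\cD+K_\delta h$. Since $\rho^2J_h=J-B_0\ep+O(h)$, Lemma \ref{lem:loop} yields
\begin{align}
(C-C_L)\|W_\rho^0\|^2&\le(1+\delta)\cD_\rho-B_0\ep+K_\delta h,\label{eq:up}\\
(C-C_L)\|W_z^0\|^2&\ge(1-\delta)\cD_z-B_0\ep-K_\delta h.\label{eq:down}
\end{align}
Proposition \ref{prop:layer} with $s=-C/2$ gives $\|W_\rho^0\|^2\to A(C_\infty)>0$ and $\cD_\rho/\ep\to B(C_\infty)<\infty$. By \eqref{eq:up}, \eqref{eq:down} and \eqref{eq:low} we conclude that $|C-C_L|\lesssim\ep$. In particular $C_\infty=C_L$. As $h=o(\ep)$, letting $h\to0$ and then $\delta\to0$ in \eqref{eq:up} gives
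\[
\limsup\,(C-C_L)/\ep\le(B-B_0)/A .
\]

Now \eqref{eq:down} shows that $\cD_z\lesssim\ep$. Write $z=e^{s\dt}$ with $|\Im s|\le\pi/\dt$. Then $h|s|\lesssim|z-1|$, and \eqref{eq:z} implies
\[
(\ep|s|)^{2r}=h^{-1}(h|s|)^{2r}\lesssim\ep .
\]
So Proposition \ref{prop:layer} applies to $W_z$ as well, and \eqref{eq:down} gives $\liminf(C-C_L)/\ep\ge(B-B_0)/A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\bar C=C_L+3$, $\omega=(C_L+1)/2$ and $\omega'=(C_L+2)/2$. Suppose that $C_h(w^0)>\bar C$ along a sequence $h\to0$. In view of (b), it is enough to deduce that $w_0=0$.

We regard outflow vectors as piecewise constant elements of the space $\mathcal Y=L^2(\Gamma^+,|a\cdot\mathbf n|\cE\,dS)$. This changes their norms by a factor $1+O(h)$. We parametrize $\Gamma^+$ by $y$, so that the measure becomes $|a|\cE^-e^{-C_L\tau}dy$. Put $f(t,y)=w_0(y+(t^+(y)-t)a)$ for $0<t<\tau(y)$, and $f=0$ otherwise. For fixed real $s\ge-\omega'$ and $z=e^{s\dt}$ we have, in $\mathcal Y$,
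\begin{equation}\label{eq:cv}
G(z)\to e^{-s\tau}1_E,\qquad\dt\,T(z-S)^{-1}w^0\to\int_0^\infty e^{-st}f(t)\,dt .
\end{equation}
Indeed, the limits are the outflow traces of the solution of $(s+a\cdot\nabla)v=F$, $v|_{\Gamma^-}=b$, for $(F,b)=(0,1_{\mathcal C})$ and $(F,b)=(w_0,0)$. If $F$ and $b$ are smooth with compact support in $\Omega$ and in the open faces, respectively, then $v$ is smooth on $\bar\Omega$. The whole-space sweeps of a smooth extension of $v$ reproduce $F$, $b$ and $b'=0$ up to $O(h)$, and Lemma \ref{lem:res} gives convergence. Such data are dense in $L^2$, so \eqref{eq:cv} follows from Lemma \ref{lem:res} again.

Let $U_h=\dt\sum_nu^n\delta_{t_n}$, and let $\hat U_h$ be its Laplace transform. By Proposition \ref{prop:layer} we have $S_0\ne0$ for small $h$. Hence $\limsup(u^n)^{1/n}<e^{-\bar C\dt/2}$, and $\hat U_h(s)$ is finite for $s\ge-\omega'$. By \eqref{eq:conv},
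\begin{equation}\label{eq:lap}
\dt\sum_ne^{-st_n}Y^n=G(z)\hat U_h(s)+z\dt\,T(z-S)^{-1}w^0,
\end{equation}
and the left-hand side has norm at most $z\sqrt{J_h}\,\hat U_h(s)$. Since $|e^{\omega'\tau}1_E|^2>J$, \eqref{eq:cv} shows that $\hat U_h(-\omega')$ is bounded. Along a subsequence, $e^{\omega t}U_h$ therefore converges against bounded continuous functions to a finite measure $e^{\omega t}U\ge0$.

Let $\psi(t)=e^{\omega t}\sum_{l=0}^Le^{-lt}\psi_l$ with $\psi_l\in\mathcal Y$. We pass to the limit in the inequality $\dt\sum\langle Y^n,\psi(t_n)\rangle\le\dt\sum|Y^n||\psi(t_n)|$. By \eqref{eq:fb}, \eqref{eq:cv} and \eqref{eq:lap} this gives
\begin{equation}\label{eq:test}
\int\big\langle1_E,\psi(t+\tau(\cdot),\cdot)\big\rangle\,dU(t)+\int_0^\infty\langle f(t),\psi(t)\rangle\,dt\le\sqrt J\int|\psi(t)|\,dU(t).
\end{equation}
As $|e^{\omega\tau}1_E|^2>J$, there is a bounded $v\in\mathcal Y$, positive in every component, with $|v|=1$ and $\langle e^{\omega\tau}1_E,v\rangle\ge\sqrt J$. By the Stone--Weierstrass theorem, \eqref{eq:test} extends to $\psi=e^{\omega t}v(y)\chi(t,y)$, where $\chi$ is continuous for $t\in[0,\infty]$ and $y$ in the closed shadow.

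Take $|\chi|\le1$ with $\chi=1$ for $t\ge\tau(y)$. Then the first term of \eqref{eq:test} is at least as large as the right-hand side, so
\[
\int_0^\infty e^{\omega t}\langle f(t),v\chi(t)\rangle\,dt\le0 .
\]
Letting $\chi\to\operatorname{sign}f$ almost everywhere on $\{0<t<\tau\}$ gives $f=0$, that is, $w_0=0$.
\end{proof}

\section{Results for the two-dimensional test case}

We evaluate the constants for the configuration of \cite{case} and \cite[Section 4.2]{HHMT}. The numbers below come from the formulas of Theorem \ref{thm:main}; no simulations were carried out.

\textbf{Configuration.} We have $d=m=2$, $a_1=(4,2)$ and $a_2=(2,-2)$. Both components are controlled on the side $x_1=0$, where $\mu_1=\mu_2=x_2$. The transit times from this side are $\tau_1=\min(\frac14,\frac{1-x_2}2)$ and $\tau_2=\frac{x_2}2$. Therefore
\[
A=\int_0^1(4\tau_1+2\tau_2)e^{x_2}\,dx_2=2(e-\sqrt e).
\]
Only two points of the rim have a positive transit time. They are the corner $(0,0)$ for the first component and the corner $(0,1)$ for the second.

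\textbf{Decay rate.} Independently of $C_L$, we obtain
\[
\gamma=\frac BA=\frac{\Gamma(1-\frac1{2r})}{2\pi(e-\sqrt e)}\left[\Big(\frac{p_1(2,4)}4\Big)^{\frac1{2r}}+e\,\Big(\frac{p_2(2,2)}2\Big)^{\frac1{2r}}\right].
\]
For $B_0=0$ and $\lambda=0.175$, that is, for a largest Courant number of $0.7$, this gives the following leading terms.

\begin{center}
\begin{tabular}{c||c|c|c}
scheme&Lax--Friedrichs&upwind&Lax--Wendroff\\ \hline
$q$&$1$&$\nu$&$\nu^2$\\
$C_h-C_L$&$4.475\,h^{1/2}$&$2.302\,h^{1/2}$&$0.955\,h^{3/4}$
\end{tabular}
\end{center}

\textbf{Comparison with reported orders.} The empirical orders in \cite[Table 2]{HHMT} refer to the cell area $h^2$. In this unit our exponents are $1/4$ and $3/8$. The orders reported there for the first-order method increase under refinement through $0.04$, $0.11$, $0.17$, $0.21$ and $0.24$. Those for the second-order method lie between $0.37$ and $0.44$. These computations use an adaptive discontinuous Galerkin solver and a finite final time, so Theorem \ref{thm:main} does not cover them. The closeness of the exponents nevertheless suggests that the two corners cause the slow convergence observed there.

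\section{Outlook}

We determined the leading error in the decay rate for split three-point schemes applied to constant coefficient transport on a cube with the feedback \eqref{eq:fb}. Its exponent is fixed by the order of dissipation of the scheme, and its coefficient is a weighted perimeter of the control region. In particular, the error is the same for all nonzero initial data and can be compensated in the gain.

If the perimeter term vanishes and $B_0=0$, the theorem only gives $C_h-C_L=o(\ep)$, and the next term is not identified here. For stable schemes with dissipation of order $2r>4$, including discontinuous Galerkin methods, we expect the same formula with the exponent $1-\frac1{2r}$. A proof would require counterparts of Lemmas \ref{lem:energy} and \ref{lem:bal} for their boundary closures. Variable velocities and source terms are also left open.

\end{document}
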